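# Singular Values and the Convergence of the Generalized Conjugate Residual Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the residuals of the generalized conjugate residual method (equivalently, GMRES) by a product of explicit functions of the singular values of the coefficient matrix. Suppose that the symmetric part is at least $\mu I$, where $\mu>0$, and choose any $L>\mu$. Then the method attains the rate that is optimal for matrices of norm $L$, with a delay of at most two iterations plus an explicit fraction of one iteration for each singular value above $L$, however large. Nothing is assumed about the eigenvectors. If bounds are given for finitely many leading singular values and the rest are known only to be at most $L$, this determines the worst-case iteration count, over all dimensions and for small tolerances, to within three. We also treat restarting and symmetric parts with eigenvalues below $\mu$.

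## 1. Introduction

The generalized conjugate residual method (GCR) of Eisenstat, Elman, and Schultz [9] solves large sparse systems

$$Ax=f$$

in which the symmetric part $M$ of $A$ is positive-definite. It uses $A$ only through matrix-vector products, needs no parameters, and produces the same iterates as GMRES [21]. The main estimate of [9] (Theorem 3.3 there, now called Elman's bound) is

$$\|r_n\|\le\Big[1-\frac{\lambda_{\min}(M)^2}{\|A\|^2}\Big]^{n/2}\|r_0\| . \tag{1.1}$$

Beckermann, Goreinov, and Tyrtyshnikov [3] found the best rate that follows from the same two quantities. With Beckermann's constant [2], their result is that $\lambda_{\min}(M)\ge\mu$ and $\|A\|\le L$ imply

$$\|r_n\|\le(2+\gamma)\gamma^n\|r_0\|,\qquad \gamma=2\sin\frac{\pi\beta}{4\pi-2\beta},\qquad \cos\beta=\frac{\mu}{L}. \tag{1.2}$$

One large singular value is enough to bring the rate in either bound arbitrarily close to one. In the symmetric case this pessimism is easily removed, since a large eigenvalue can be annihilated at the cost of one iteration [1]. That argument is unavailable for nonnormal matrices, where one large singular value can move many eigenvalues. The bounds of Moret [18] and Blechta [5] do use individual singular values, but they give rates of the type (1.1), not (1.2).

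We show that the norm in (1.2) can be replaced by any other singular value, and we determine the price of doing so. Let $\lambda_{\min}(M)\ge\mu>0$, let $L>\mu$ be *arbitrary*, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$. We prove that

$$\|r_{n+2}\|\le\varphi(\sigma_1)\,\varphi(\sigma_2)\cdots\varphi(\sigma_n)\,\|r_0\| . \tag{1.3}$$

Here $\varphi$ is an explicit function that equals $\gamma$ on $[0,L]$ and then increases to $1$. In particular,

$$\|r_n\|\le\gamma^{\,n-\ell-2}\|r_0\|\qquad\text{whenever }\sigma_{\ell+1}\le L . \tag{1.4}$$

For every $n\ge\ell$, the exponent in (1.4) cannot be raised above $n-\ell$. The factors in (1.3) are also sharp: if finitely many singular values are allowed to exceed $L$ by given amounts, normal matrices attain (1.3) as $n\to\infty$, apart from the shift of two iterations (three for real matrices). The main tool is an inequality between the eigenvalues and singular values of a matrix with positive-definite Hermitian part.

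Section 2 recalls the methods and defines $\varphi$. Section 3 proves the bounds for GCR and its restarted form, allowing also for small or negative eigenvalues of $M$. Section 4 gives the lower bounds, and Section 5 compares the results with other estimates.

### Notation

The matrix $A$ is nonsingular of order $N$ and may be real or complex. Its singular values are $\sigma_1\ge\dots\ge\sigma_N$. The eigenvalues of $M:=(A+A^*)/2$ are $\lambda_1\le\dots\le\lambda_N$. For any other matrix $X$, we write $\sigma_j(X)$ for the $j$th largest singular value. Eigenvalues are counted with algebraic multiplicity.

Norms are Euclidean, $\langle\cdots\rangle$ denotes the complex span, and $P_n$ is the set of polynomials $q$ of degree at most $n$ with $q(0)=1$. Arithmetic is exact.

## 2. Minimal Residuals and Convergence Factors

In this section, we state the property of GCR that we need and describe the factors in (1.3).

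If $M$ is positive-definite, the $n$th residual of GCR is the shortest vector $q(A)r_0$ with $q\in P_n$ [9, Theorem 3.1]. Equivalently,

$$r_n-r_0\in\langle Ar_0,\dots,A^nr_0\rangle,\qquad r_n\perp\langle Ar_0,\dots,A^nr_0\rangle . \tag{2.1}$$

GMRES generates these residuals for every nonsingular $A$, and we take (2.1) as the definition of $r_n$. The norms $\|r_n\|$ do not increase, and $r_N=0$. The method GCR($k$) restarts GCR after every $k+1$ steps.

Fix $0<\mu<L$, and put

$$\beta:=\arccos\frac\mu L,\qquad \kappa:=\frac{\pi}{2\pi-\beta},\qquad \gamma:=2\sin\frac{\kappa\beta}{2}.$$

Define $\varphi(s):=\gamma$ for $0\le s\le L$. For $s>L$, define

$$\varphi(s):=\gamma\left[\frac{\cosh\kappa u(s)+\cos\kappa\beta}{\cosh\kappa u(s)-\cos2\kappa\beta}\right]^{1/2},\qquad
u(s):=\log\frac{\sqrt{s^2-\mu^2}+\sqrt{L^2-\mu^2}}{\sqrt{s^2-\mu^2}-\sqrt{L^2-\mu^2}} . \tag{2.2}$$

These quantities come from the circular segment

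$$K:=\{z:\ \operatorname{Re}z\ge\mu,\ |z|\le L\}.$$

Let $\Gamma$ be the Green function, *with pole at the origin*, of the complement of $K$ in the Riemann sphere, and set $\Gamma=0$ on $K$. (See [19] for the potential theory used below.) For $s\ge L$, let

$$z(s):=\mu+i\sqrt{s^2-\mu^2}.$$

**Lemma 2.1.** The following hold:

(a) $\Gamma(\infty)=\log(1/\gamma)$, and $\Gamma(z(s))=\log(\varphi(s)/\gamma)$ for $s\ge L$;

(b) $\varphi$ is continuous and nondecreasing, $\gamma\le\varphi<1$, and $\varphi(s)\to1$ as $s\to\infty$;

(c) $\Gamma(\bar z)=\Gamma(z)$, and $\Gamma(Le^{it})$ is a continuous function of $t$ that vanishes on $[0,\beta]$ and increases on $[\beta,\pi]$.

**Proof.** The Möbius map

$$\zeta(z):=\frac{Le^{i\beta}-z}{z-Le^{-i\beta}}$$

sends the corners of $K$ to $0$ and $\infty$. Since $\zeta(\mu)=1$, $\zeta(L)=e^{i\beta}$, and $\zeta(\infty)=-1$, it maps $K$ onto the sector $0\le\arg\zeta\le\beta$.

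Outside this sector write $\zeta=e^{u-i\vartheta}$ with $0<\vartheta<2\pi-\beta$. The point $z=0$ has $u=0$ and $\vartheta=\alpha:=\pi-2\beta$. The function $e^{\kappa(u-i\vartheta)}$ maps the complement of the sector conformally onto the lower half-plane, so that

$$\Gamma=\frac12\log\frac{\cosh\kappa u-\cos\kappa(\vartheta+\alpha)}{\cosh\kappa u-\cos\kappa(\vartheta-\alpha)} . \tag{2.3}$$

The numerator exceeds the denominator by $2\sin\kappa\vartheta\sin\kappa\alpha>0$. Hence, for fixed $\vartheta$, $\Gamma$ decreases strictly to zero as $|u|$ increases.

Now $\zeta(z(s))=-e^{-u(s)}$ for $s>L$, while $\kappa(\pi+\alpha)=\pi-\kappa\beta$ and $\kappa(\pi-\alpha)=2\kappa\beta$. Taking $\vartheta=\pi$ in (2.3) gives the formula for $\Gamma(z(s))$. Taking also $u=0$ gives

$$e^{2\Gamma(\infty)}=\frac{1+\cos\kappa\beta}{1-\cos2\kappa\beta}=\gamma^{-2}.$$

This proves (a). Part (b) follows because $u(s)$ decreases from $\infty$ to $0$.

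The symmetry in (c) is inherited from $K$. On the arc $z=Le^{it}$, $\beta<t\le\pi$, we have $\vartheta=\pi-\beta$, and $|\zeta|=\sin\frac{t-\beta}2\big/\sin\frac{t+\beta}2$ increases from $0$ to $1$. Thus $|u|$ decreases, which proves (c).

Q.E.D.

Since $\kappa\le2/3$, setting $a=\pi/2-\beta$ gives

$$\gamma\le2\sin\frac\beta3=\cos\frac a3-\sqrt3\sin\frac a3\le1-\frac{\sin a}{\sqrt3}=1-\frac{\mu}{\sqrt3\,L}. \tag{2.4}$$

It is convenient to measure $\varphi$ in iterations. Define the *delay* $\tau(s)\in[0,1)$ by $\varphi(s)=\gamma^{1-\tau(s)}$. If $\mu/L\to0$ with $s/L>1$ fixed, then (2.2) gives

$$\tau(s)\to\frac{3}{1+2\cosh\big(\frac23\log\frac{s+L}{s-L}\big)} .$$

Some values of this limit appear in Table I.

| $s/L$ | 1.01 | 1.1 | 1.5 | 2 | 10 |
|---|---|---|---|---|---|
| $\tau(s)$ | 0.08 | 0.34 | 0.70 | 0.84 | 0.99 |

Table I. Delay charged to one singular value $s$, in the limit $\mu/L\to0$.

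## 3. Residual Bounds for GCR and GCR(k)

In this section, we prove a general form of (1.3). We first compare the eigenvalues of a matrix with its singular values. The starting point is an identity from the theory of matrix phases, which goes back to Horn and Steinberg [13] (see also [24]).

**Lemma 3.1.** Let $B$ and $D$ be Hermitian with $B$ positive-definite, let $S$ be nonsingular, and let $0<\psi<\pi$. Denote the eigenvalues of $T:=S^*(B+e^{i\psi}D)S$ by $t_j$, and the (real) eigenvalues of $B^{-1}D$ by $d_j$. Then

$$\sum_j\arg t_j=\sum_j\arg(1+e^{i\psi}d_j),$$

where all arguments can be, and are, taken in $(\psi-\pi,\psi)$.

**Proof.** Every number $b+e^{i\psi}d$ with $b>0$ and $d$ real lies in the open half-plane $\psi-\pi<\arg z<\psi$. The Rayleigh quotients of $T$ have this form, so its eigenvalues lie there too. Since

$$\det T=|\det S|^2\det B\,\prod_j(1+e^{i\psi}d_j),$$

the two sums differ by a multiple of $2\pi$. Replace $D$ by $\xi D$, $0\le\xi\le1$. The difference is continuous in $\xi$ and vanishes at $\xi=0$, so it vanishes at $\xi=1$.

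Q.E.D.

**Theorem 3.2.** Let $X$ be a square matrix with $(X+X^*)/2\ge\mu I$, and let $\theta_1,\dots,\theta_p$ be any $p$ of its eigenvalues. Then

$$\sum_{j=1}^p\Gamma(\theta_j)\le\sum_{j=1}^p\log\frac{\varphi(\sigma_j(X))}{\gamma}. \tag{3.1}$$

**Proof.** By scaling, assume that $L=1$, so that $\mu=\cos\beta$. Eigenvalues of modulus at most one lie in $K$ and contribute nothing on the left, and every term on the right is nonnegative. Hence we may assume that $|\theta_j|>1$ for all $j\le p$.

Let $Z$ be the leading $p\times p$ block of a Schur form of $X$ whose diagonal begins with $\theta_1,\dots,\theta_p$. Then $(Z+Z^*)/2\ge\mu I$ and $\sigma_j(Z)\le s_j:=\sigma_j(X)$.

Fix $t\in(\beta,\pi)$, and put $a=e^{it}$, $\psi=\pi-t$, and $\eta(z)=(z-a)/(1-az)$. Multiplying out,

$$|1-az|^2\,\eta(z)=2(\operatorname{Re}z-\cos t)+e^{i\psi}(|z|^2-1). \tag{3.2}$$

Thus $\operatorname{Im}\eta>0$ in the region $|z|>1$, including $\infty$, and

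$$h_t(z):=\frac1\pi\arg\eta(z)\in(0,1)$$

is harmonic there. By (3.2), its boundary value on the unit circle is $1$ where $\operatorname{Re}z<\cos t$ and $0$ where $\operatorname{Re}z>\cos t$. So $h_t$ is the Poisson integral of the indicator function of the first of these arcs.

The matrix form of (3.2) is

$$(I-aZ)^*\,\eta(Z)\,(I-aZ)=B+e^{i\psi}D,$$

where

$$B:=Z+Z^*-2(\cos t)I,\qquad D:=Z^*Z-I .$$

Here $I-aZ$ is nonsingular, and $B\ge bI$ with $b:=2(\cos\beta-\cos t)>0$. By the Courant–Fischer theorem, the eigenvalues $d_1\ge\dots\ge d_p$ of $B^{-1}D$ satisfy

$$d_j\le\max(s_j^2-1,\,0)/b .$$

The function $d\mapsto\arg(1+e^{i\psi}d)$ is increasing and vanishes at $d=0$. The eigenvalues $\eta(\theta_j)$ of $\eta(Z)$ lie in the upper half-plane, so the arguments assigned to them in Lemma 3.1 are $\pi h_t(\theta_j)$. Therefore

$$\sum_{j\le p}h_t(\theta_j)\ \le\ \frac1\pi\sum_{j\le p,\ s_j>1}\arg\big(b+e^{i\psi}(s_j^2-1)\big)\ =\sum_{j\le p,\ s_j>1}h_t(z(s_j)), \tag{3.3}$$

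where the last step uses (3.2) at $z=z(s_j)$.

Finally, $\Gamma$ is harmonic in $|z|>1$, including $\infty$, and is continuous up to the circle. By Lemma 2.1(c), $d\Gamma(e^{it})$ is a finite positive measure on $(\beta,\pi)$, and

$$\Gamma(e^{i\theta})=\int_\beta^\pi\mathbf 1_{\{t<|\theta|\}}\,d\Gamma(e^{it}),\qquad|\theta|\le\pi .$$

Taking Poisson integrals gives

$$\Gamma(z)=\int_\beta^\pi h_t(z)\,d\Gamma(e^{it}),\qquad |z|>1 .$$

Integrating (3.3) against this measure and using Lemma 2.1(a), we obtain (3.1).

Q.E.D.

When all eigenvalues are included, equality holds in (3.1) for every normal $X$ whose eigenvalues lie in $K$ or on the line $\operatorname{Re}z=\mu$. Weyl's inequalities [25] have a similar form, but they require an increasing convex function of $\log\sigma_j$. The function in (3.1) is bounded, and this is what limits the cost of a large singular value.

To apply Theorem 3.2, we change variables. For $t\in\mathbb C$ let $G(t):=\Gamma\big(2\mu/(1-t)\big)$, so that $G(1)=\log(1/\gamma)$. For a square matrix $Y$ with eigenvalues $y_j$, let

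$$\mathcal G(Y):=\sum_jG(y_j).$$

This is a continuous function of $Y$. It satisfies an estimate of Bernstein–Walsh type.

**Lemma 3.3.** If $Y_1$ has rank at most one and $\rho\ge1$, then

$$\mathcal G(Y_0+\rho Y_1)\le\log\rho+\max_{|\omega|=1}\mathcal G(Y_0+\omega Y_1).$$

**Proof.** The function $G$ is the Green function, with pole at infinity, of the exterior of the closed Jordan region $K':=\{1-2\mu/z:z\in K\}$. Hence

$$G(t)=c+\int\log|t-s|\,d\nu(s)\qquad\text{for all }t\in\mathbb C,$$

where $c$ is a constant and $\nu$ is the equilibrium probability measure of $K'$. By the rank assumption, $\det(Y_0+\omega Y_1-sI)=p_0(s)+\omega p_1(s)$ for two polynomials $p_0,p_1$. Thus

$$v(\omega):=\mathcal G(Y_0+\omega Y_1)=\text{const}+\int\log|p_0(s)+\omega p_1(s)|\,d\nu(s).$$

It follows that $v$ is continuous and subharmonic, and that $v(\omega)-\log|\omega|$ is bounded above for $|\omega|\ge1$. The maximum principle in the exterior of the unit disk gives the result.

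Q.E.D.

We now come to the main result. The proof builds from the Krylov space a matrix whose eigenvalues are known. That matrix is a contraction except for a few rank-one terms, one of which has size $\|r_0\|/\|r_n\|$.

**Theorem 3.4.** Let $A$ be nonsingular, let $0<\mu<L$, and let $m$ be the number of eigenvalues of $M$ that are less than $\mu$. For $0\le n\le N$, the residuals (2.1) satisfy

$$\|r_{n+m+2}\|\le\prod_{j=1}^m\sigma_j(I-2\mu A^{-1})\ \prod_{j=1}^n\varphi(\sigma_j)\ \|r_0\| . \tag{3.4}$$

If $M$ is positive-definite, then

$$\|r_{n+m+2}\|\le\prod_{j=1}^m\Big(\frac{2\mu}{\lambda_j}-1\Big)\ \prod_{j=1}^n\varphi(\sigma_j)\ \|r_0\| . \tag{3.5}$$

In particular, (1.3) holds when $\mu\le\lambda_1$.

**Proof.** Let $C:=I-2\mu A^{-1}$. For any square matrix $X$ and vector $v$,

$$\|Xv\|^2-\|(X-2\mu I)v\|^2=4\mu\big(\operatorname{Re}v^*Xv-\mu\|v\|^2\big). \tag{3.6}$$

With $X=A$, this says that $A^*(I-C^*C)A=4\mu(M-\mu I)$. Hence exactly $m$ singular values of $C$ exceed one.

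Put $n':=n+m+2$. We may assume that $\|r_0\|=1$ and $\delta:=\|r_{n'}\|>0$. The vectors $r_0,Ar_0,\dots,A^{n'}r_0$ are then independent, since a dependence relation, divided by its lowest-order term, would give $q\in P_{n'}$ with $q(A)r_0=0$. Let $\mathcal K$ be their span, and let

$$\mathcal S:=\langle Ar_0,\dots,A^{n'}r_0\rangle,\qquad y:=r_{n'}/\delta .$$

By (2.1), $\mathcal S$ is the orthogonal complement of $y$ in $\mathcal K$, and $y^*r_0=\delta$. The operators constructed below all act on $\mathcal K$.

The projector onto $\mathcal S$ along $r_0$ is $\Pi:=I-\delta^{-1}r_0y^*$. We have

$$C\Pi r_0=0,\qquad C\Pi A^jr_0=A^jr_0-2\mu A^{j-1}r_0\quad(1\le j\le n').$$

Thus $C\Pi$ is triangular in the Krylov basis, with diagonal $0,1,\dots,1$, and

$$\mathcal G(C\Pi)=G(0)+n'\log(1/\gamma). \tag{3.7}$$

We next isolate the terms that prevent $C\Pi$ from being a contraction. Let $\mathcal E:=\langle r_0,y\rangle$, and let $\Pi_0$ be the orthogonal projector onto the orthogonal complement of $\mathcal E$ in $\mathcal K$. If $\delta<1$, write $r_0=\delta y+\sqrt{1-\delta^2}\,e$, where $e$ is a unit vector orthogonal to $y$. Evaluating $\Pi$ at $e$ and $y$ shows that

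$$\Pi=\Pi_0+\delta^{-1}\Pi_1,\qquad\Pi_1:=e\big(\delta e-\sqrt{1-\delta^2}\,y\big)^* .$$

If $\delta=1$, the same decomposition holds with $\Pi_1:=0$. In both cases $\Pi_1$ has rank and norm at most one, has range in $\mathcal E$, and annihilates $r_0$ and the range of $\Pi_0$.

Let $\hat C$ be the operator that agrees with $C$ on $\mathcal S$ and annihilates $y$, so that $\hat C\Pi=C\Pi$. Take a singular value decomposition $\hat C=\sum_jc_ju_jv_j^*$ with $c_1\ge c_2\ge\cdots$. Since $c_j\le\sigma_j(C)$, the number $p$ of the $c_j$ that exceed one is at most $m$. For $\omega=(\omega_0,\dots,\omega_p)$, define

$$Y(\omega):=\Big(\sum_{j\le p}\omega_ju_jv_j^*+\sum_{j>p}c_ju_jv_j^*\Big)\big(\Pi_0+\omega_0\Pi_1\big).$$

Then $Y(\delta^{-1},c_1,\dots,c_p)=C\Pi$. In each variable separately, $Y$ is affine with a coefficient of rank at most one. Applying Lemma 3.3 to the variables in turn, we find that

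$$\mathcal G(C\Pi)\le\log\frac1\delta+\sum_{j=1}^m\log\sigma_j(C)+\max_{|\omega_0|=\dots=|\omega_p|=1}\mathcal G(Y(\omega)). \tag{3.8}$$

It remains to bound the last term. By continuity, it suffices to bound $\mathcal G(Y)$ for $Y=Y(\omega)$ with all $|\omega_j|<1$. Both factors of $Y$ are then contractions. Let

$$\mathcal W:=\{x\in\mathcal K:\ x\perp r_0,\,y,\,v_1,\dots,v_p\}.$$

This subspace has codimension at most $m+2$ in $\mathcal K$, and $Yx=Cx$ for $x\in\mathcal W$.

If $Yx=x$, then neither factor of $Y$ can shorten the vector on which it acts. This forces first $x\perp\mathcal E$ and then $x\in\mathcal W$. Hence $Cx=x$, and so $x=0$. We may therefore define

$$X:=2\mu(I-Y)^{-1}.$$

Since $X-2\mu I=YX$ and $\|Y\|\le1$, identity (3.6) gives $(X+X^*)/2\ge\mu I$. Moreover, $X^{-1}=A^{-1}$ on $\mathcal W$, so $X$ agrees with $A$ on a subspace of codimension at most $m+2$ in $\mathcal K$. By the Courant–Fischer theorem,

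$$\sigma_{j+m+2}(X)\le\sigma_j,\qquad1\le j\le n .$$

One eigenvalue of $Y$ is zero, because $Yr_0=0$. The other $n'$ eigenvalues $y_j$ correspond to eigenvalues $\theta_j=2\mu/(1-y_j)$ of $X$, and $G(y_j)=\Gamma(\theta_j)$. Apply Theorem 3.2 to these, using $\varphi<1$ for the first $m+2$ singular values of $X$ and the monotonicity of $\varphi$ for the rest. The result is

$$\mathcal G(Y)\le G(0)+n'\log(1/\gamma)+\sum_{j=1}^n\log\varphi(\sigma_j). \tag{3.9}$$

Combining (3.7), (3.8), and (3.9),

$$\log\delta\le\sum_{j=1}^m\log\sigma_j(C)+\sum_{j=1}^n\log\varphi(\sigma_j),$$

which is (3.4).

For (3.5), let $j\le m$. On a subspace of codimension $j-1$ we have $v^*Mv\ge\lambda_j\|v\|^2$, and hence $\|Av\|\ge\lambda_j\|v\|$. For such $v$, (3.6) gives

$$\|CAv\|^2\le\Big(1+\frac{4\mu(\mu-\lambda_j)}{\lambda_j^2}\Big)\|Av\|^2=\Big(\frac{2\mu}{\lambda_j}-1\Big)^2\|Av\|^2 .$$

Thus $\sigma_j(C)\le2\mu/\lambda_j-1$.

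Q.E.D.

The parameters $\mu$ and $L$ enter only the analysis, so they may be chosen separately for each $n$.

**Corollary 3.5.** If $\lambda_1\ge\mu$ and $\sigma_{\ell+1}\le L$, then the residuals of GCR satisfy (1.4) for all $n$. Consequently, for $0<\varepsilon<1$, we have $\|r_n\|\le\varepsilon\|r_0\|$ as soon as

$$n\ge\ell+2+\sqrt3\,\frac L\mu\log\frac1\varepsilon .$$

**Proof.** Inequality (1.4) is trivial if $n\le\ell+2$ or $n\ge N$. Otherwise use (1.3), with $\varphi(\sigma_j)<1$ for $j\le\ell$ and $\varphi(\sigma_j)=\gamma$ for $j>\ell$. The second assertion follows from (2.4).

Q.E.D.

For example, suppose that $A$ differs from a matrix of norm at most $L$ by a term of rank $\ell$, and that $M\ge\mu I$. Then (1.4) holds whatever the size of that term.

**Corollary 3.6.** If $\lambda_1\ge\mu$ and $2\le k\le N$, then the residuals of GCR($k$) satisfy

$$\|r_{j(k+1)}\|\le\big[\varphi(\sigma_1)\cdots\varphi(\sigma_{k-1})\big]^j\|r_0\|,\qquad j\ge0 .$$

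**Proof.** Apply (1.3) with $n=k-1$ to each cycle.

Q.E.D.

## 4. Sharpness of the Bounds

In this section, we show that normal matrices come within a fixed number of iterations of (1.4) and, asymptotically, of (3.5). For a compact set $S$ that contains $K$ but not the origin, let

$$E_n(S):=\min_{q\in P_n}\max_{z\in S}|q(z)| .$$

We need two standard facts, whose proofs we include. For the first, compare [12, 16]. For the second, compare [7].

**Lemma 4.1.** For each $n$, there are a normal matrix $A$ with simple eigenvalues, all in $S$, and a vector $r_0\ne0$ such that $\|r_n\|=E_n(S)\|r_0\|$. If $S$ is symmetric about the real axis, then $A$ and $r_0$ can be taken to be real.

**Proof.** Let $q$ attain $E_n(S)$. By the characterization of best uniform approximations [20], there are finitely many distinct points $z_j\in S$ with $|q(z_j)|=E_n(S)$, and positive weights $w_j$ with sum one, such that

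$$\sum_jw_j\,\overline{q(z_j)}\,z_j^{\,p}=0,\qquad p=1,\dots,n .$$

Take $A=\operatorname{diag}(z_j)$ and $r_0=(\sqrt{w_j})_j$. Then $q(A)r_0$ satisfies (2.1) and has norm $E_n(S)$.

If $S$ is symmetric, choose $q$ with real coefficients and average the weighted point set with its mirror image. A unitary change of basis in each conjugate pair then makes $A$ and $r_0$ real.

Q.E.D.

**Lemma 4.2.** For all $n$, $E_n(K)\ge\gamma^n$. If $z_1,\dots,z_p$ are distinct nonzero points outside $K$ and $S=K\cup\{z_1,\dots,z_p\}$, then

$$\liminf_{n\to\infty}\ \gamma^{-n}E_n(S)\ge\exp\sum_{j=1}^p\Gamma(z_j).$$

**Proof.** Let $\Phi$ map the exterior of $K$ conformally onto the exterior of the unit disk, with $\Phi(\infty)=\infty$. By the symmetry of the Green function, $|\Phi(0)|=e^{\Gamma(\infty)}=1/\gamma$.

Let $q_n$ attain $E_n(S)$. The function $F_n:=q_n/(E_n(S)\Phi^n)$ is analytic outside $K$, including at infinity, and $|F_n|\le1$ by the maximum principle. Since $|F_n(0)|=\gamma^n/E_n(S)$, the case $p=0$ gives the first assertion.

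Also $|F_n(z_j)|\le|\Phi(z_j)|^{-n}\to0$. Every locally uniform limit $F$ of a subsequence therefore vanishes at each $z_j$, and the Schwarz lemma gives $|F(0)|\le\exp\big(-\sum_j\Gamma(z_j)\big)$. The second assertion follows by Montel's theorem.

Q.E.D.

We begin with the case in which only the number of large singular values is known.

**Theorem 4.3.** Let $n\ge\ell\ge0$. The supremum of $\|r_n\|/\|r_0\|$ over real $r_0\ne0$ and real normal matrices of any order, with $\lambda_1\ge\mu$ and at most $\ell$ singular values above $L$, is at least $\gamma^{n-\ell}$.

**Proof.** For $t>L$, let $S_t:=K\cup\{t,2t,\dots,\ell t\}$, and let $q_t$ attain $E_n(S_t)$. Let $p_t$ be the polynomial of degree at most $\ell$ with $p_t(0)=0$ and $p_t(j)=q_t(jt)$ for $1\le j\le\ell$. These values have modulus at most $E_n(S_t)\le1$, so the coefficients of $p_t$ are bounded independently of $t$. We can write

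$$q_t(z)-p_t(z/t)=\tilde q_t(z)\prod_{j=1}^\ell\Big(1-\frac z{jt}\Big),\qquad\tilde q_t\in P_{n-\ell}.$$

As $t\to\infty$, $p_t(z/t)\to0$ and the product tends to one, uniformly on $K$. Hence

$$\gamma^{n-\ell}\le\max_K|\tilde q_t|\le E_n(S_t)+o(1),$$

and Lemma 4.1 supplies the matrices.

Q.E.D.

Next, let the sizes be given as well. Fix $s_1\ge\dots\ge s_\ell>L$ and $0<\mu_1\le\dots\le\mu_m<\mu$. Consider the matrices of any order that satisfy

$$\sigma_j\le s_j\ \ (j\le\ell),\qquad\sigma_j\le L\ \ (j>\ell),\qquad\lambda_j\ge\mu_j\ \ (j\le m),\qquad\lambda_j\ge\mu\ \ (j>m). \tag{4.1}$$

Let $W_n$ be the supremum of $\|r_n\|/\|r_0\|$ over these matrices and all $r_0\ne0$, and let $W_n^{\mathbb R}$ be the supremum over real data. Put

$$B_n:=\gamma^{\,n-\ell}\prod_{j=1}^\ell\varphi(s_j)\prod_{j=1}^m\Big(\frac{2\mu}{\mu_j}-1\Big).$$

**Theorem 4.4.** For $n\ge\ell$, we have $W_{n+m+2}\le B_n$. In the other direction,

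$$\liminf_{n\to\infty}\frac{W_n}{B_n}\ge1,\qquad\liminf_{n\to\infty}\frac{W_n^{\mathbb R}}{B_n}\ge\gamma ,$$

and these lower bounds hold already for normal matrices.

**Proof.** The upper bound follows from (3.5), since $\varphi$ is nondecreasing and the residual norms do not increase.

For the lower bounds, we may assume that the $s_j$ are distinct and that the $\mu_j$ are distinct. Indeed, slightly decreasing the former and increasing the latter shrinks the class (4.1), and it changes $B_n$ by a factor that is independent of $n$ and arbitrarily close to one. Let

$$S:=K\cup\{z(s_1),\dots,z(s_\ell)\}\cup\{\mu_1,\dots,\mu_m\}.$$

The matrices given by Lemma 4.1 satisfy (4.1), so $W_n\ge E_n(S)$. By Lemma 2.1, $e^{\Gamma(z(s_j))}=\varphi(s_j)/\gamma$. The complement of $K$ contains the half-plane $\operatorname{Re}z<\mu$, and comparison with the Green function of that half-plane gives $e^{\Gamma(\mu_j)}\ge2\mu/\mu_j-1$. The first lower bound now follows from Lemma 4.2.

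For real data, replace the points $z(s_j)$ by $z(s_2),z(s_4),\dots$ and their conjugates. The resulting matrices still satisfy (4.1), and

$$2\sum_{j\le\ell/2}\Gamma(z(s_{2j}))\ \ge\ \sum_{j=2}^\ell\Gamma(z(s_j))\ \ge\ \sum_{j=1}^\ell\Gamma(z(s_j))-\log\frac1\gamma .$$

Q.E.D.

**Corollary 4.5.** Let $m=0$, and let $I(\varepsilon)$ be the least $n$ for which $W_n\le\varepsilon$. For all sufficiently small $\varepsilon>0$,

$$\Big|\,I(\varepsilon)-\frac{\log\varepsilon}{\log\gamma}-\sum_{j=1}^\ell\tau(s_j)\Big|<3 .$$

The same holds with $W_n^{\mathbb R}$ in place of $W_n$.

**Proof.** Let $n_\varepsilon:=\log\varepsilon/\log\gamma+\sum_j\tau(s_j)$, so that $B_n=\varepsilon\gamma^{n-n_\varepsilon}$. Once $n_\varepsilon\ge\ell$, the upper bound of Theorem 4.4 gives $I(\varepsilon)\le\lceil n_\varepsilon\rceil+2$.

By Lemmas 4.1 and 4.2, $W_n\ge W_n^{\mathbb R}\ge\gamma^n$, so $I(\varepsilon)\to\infty$ as $\varepsilon\to0$. The lower bounds of Theorem 4.4 then give $I(\varepsilon)\ge n_\varepsilon-1-o(1)$.

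Q.E.D.

We can also say exactly how far the hypothesis $\|A\|\le L$ of (1.2) may be relaxed, by bounds on individual singular values, if only the constant is allowed to change.

**Corollary 4.6.** Let $s_1\ge s_2\ge\dots\ge L$ be an infinite sequence. The following are equivalent:

(a) there is a constant $c$ such that $\|r_n\|\le c\,\gamma^n\|r_0\|$ for all $n$, all real $r_0$, and all real matrices of any order with $\lambda_1\ge\mu$ and $\sigma_j\le s_j$ for every $j$;

(b) $\sum_j(s_j-L)^{\pi/(2\pi-\beta)}<\infty$.

**Proof.** By (2.2), the ratio $e^{-u(s)}/(s-L)$ lies between two positive constants on any bounded interval $(L,s^*]$. Hence so does $\Gamma(z(s))/(s-L)^\kappa$. Thus (b) holds if and only if $\Sigma:=\sum_j\Gamma(z(s_j))$ is finite.

If $\Sigma$ is finite, then (1.3) gives (a) with $c=\gamma^{-2}e^\Sigma$. Conversely, assume (a). Applying Theorem 4.4 with $m=0$ to the first $\ell$ terms gives $c\ge\gamma\exp\sum_{j\le\ell}\Gamma(z(s_j))$ for every $\ell$ with $s_\ell>L$. Hence $\Sigma$ is finite.

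Q.E.D.

## 5. Other Estimates

In this section, we relate Theorem 3.4 to other refinements of (1.1) and state its limits.

One line of work uses the field of values. Starke [23] and Eiermann and Ernst [8] sharpen (1.1) by means of the fields of values of $A$ and $A^{-1}$, and Embree [10] extends it through a change of inner product. The rate $\gamma$ and its connection with the segment $K$ are due to [3]. Crouzeix's conjecture, recently proved by Jin [15] and by Lorist and Schwenninger [17], bounds $\|r_n\|/\|r_0\|$ by twice the min-max value of $P_n$ on the field of values (see [6]). But that set always contains a point of modulus at least $\|A\|/2$, so it cannot disregard even one large singular value. With $L=\|A\|$, our rate is that of (1.2). The improvement comes from the freedom to take $L$ smaller.

The closest earlier results are those of Moret [18] and Blechta [5]. By [5, Lemma 4.3],

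$$\|r_n\|\le\prod_{j=1}^n\sigma_j(I-\lambda A^{-1})\,\|r_0\|$$

for every scalar $\lambda$. If $M\ge\mu I$, then $\|(A-\mu I)v\|^2\le\|Av\|^2-\mu^2\|v\|^2$, and the choice $\lambda=\mu$ yields

$$\|r_n\|\le\prod_{j=1}^n\Big(1-\frac{\mu^2}{\sigma_j^2}\Big)^{1/2}\|r_0\| . \tag{5.1}$$

Expanding (2.2) shows that $\varphi(s)\to(1-\mu^2/s^2)^{1/2}$ as $L\downarrow\mu$. Apart from the shift of two iterations, (5.1) is therefore an endpoint of the family (1.3). Under the hypotheses of Corollary 3.5, it guarantees $\ell+O\big((L/\mu)^2\log(1/\varepsilon)\big)$ iterations, whereas (1.4) is linear in $L/\mu$ and has the optimal rate.

Hyvönen and Nevanlinna [14] use the growth of meromorphic resolvents to obtain bounds that are robust under low-rank perturbations. Spillane and Szyld [22] remove large eigenvalues of the skew-symmetric part by explicit deflation, while Theorem 3.4 concerns the unmodified method. For symmetric matrices, potential theory describes the effect of outlying eigenvalues in detail [4]. Theorem 3.2 allows a Green function to play the same role for the singular values of a nonnormal matrix. Our comparison of a triangular operator with nearby contractions through determinants is in the spirit of the theory of Volterra operators [11].

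Several questions remain open here. We do not claim that the shift $m+2$ is the smallest possible. The lower bounds use matrices that may have arbitrarily many singular values equal to $L$, so they do not identify the worst case for an arbitrary prescribed sequence of singular values. The proof of Theorem 3.4 depends on $r_0$, and so gives no bound on $\min_{q\in P_n}\|q(A)\|$. Finally, it uses the full orthogonality in (2.1), and we obtain no improvement of the bounds of [9] for the truncated method Orthomin($k$), or for GCR($k$) with $k\le1$.
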